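\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,times}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\ud}{\,\mathrm{d}}
\def\E{{\sf E}}
\def\Prob{{\sf P}}
\def\K{{\sf K}}
\def\clA{{\cal A}}
\def\clG{{\cal G}}
\def\clL{{\cal L}}
\def\UZ{{\cal Z}_t}
\def\Cinf{C^{\infty}}
\def\bX{\bar X}
\def\bB{\bar B}
\def\eop{\nobreak\hfill\mbox{\rule[0pt]{1.3ex}{1.3ex}}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cov}{Cov}

\title{\LARGE \bf Feedback Particle Filter with Singular Priors\\
on Compact Matrix Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the exactness of the mean-field feedback particle filter
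(FPF) on a compact connected matrix Lie group, with smooth coefficients and a
real-valued observation. The existing exactness theorem assumes an admissible
gain. That assumption fails already for a two-point prior whose points the
sensor distinguishes. The main result dispenses with it. If the group has
dimension at least two and the noise directions generate its Lie algebra, then
for every prior the FPF has a pathwise unique strong solution and is exact, once
the gain is modified on an arbitrarily short initial interval. The Lie-algebraic
condition is necessary for this to hold for all drifts, sensors and priors. For
priors of full support it can be relaxed to H\"ormander's condition. The usual
Poisson gain needs no modification if the noise is elliptic and the support of
the prior has upper box dimension less than one. An example on a torus shows
that, for other priors, the FPF with the Poisson gain may have no solution.
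\end{abstract}

\section{Introduction}

Estimation problems on Lie groups often begin with prior information that has no
density. In attitude estimation, the initial orientation may be: (i) one of
finitely many hypotheses; (ii) known up to a rotation about one axis; or
(iii) described by a sample from an earlier computation.

The feedback particle filter (FPF) \cite{YMM} represents the posterior by
unweighted particles that are steered by a gain times an error. Zhang, Taghvaei
and Mehta extended it to matrix Lie groups. Their main result
\cite[Thm.~1]{ZTM} states that the conditional law of a particle is the
posterior, provided that the gain exists and has a finite second moment at every
$t\ge0$. The existence of the particle is presupposed. For a prior with several
hypotheses, probability has to be carried across an almost empty region from the
first instant. The second moment of every possible gain is then at least of
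order $e^{c/t}$ as $t\downarrow0$ (Proposition~\ref{prop:fail}). The aim here is
to prove exactness without such a moment condition.

\medskip
The paper makes three contributions, for compact connected groups and smooth
coefficients.

\smallskip
\noindent{$\bullet$ \bf Exactness for every prior.}
In dimension at least two, and with noise directions that generate the Lie
algebra, the FPF is shown to be strongly well posed and exact for every prior.
The gain solves the usual gain equation, and differs from the Poisson gain only
on an initial interval of arbitrarily small length. If the prior has full
support, H\"ormander's condition is enough. This admits models with a single
noise direction.

\smallskip
\noindent{$\bullet$ \bf Necessity of the bracket conditions.}
The first condition is necessary if all drifts, sensors and priors are to be
covered. For a constant drift, the second is necessary if all sensors and all
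priors of full support are to be covered. The obstruction applies to every
particle that is an It\^o process.

\smallskip
\noindent{$\bullet$ \bf Range of the Poisson gain.}
With elliptic noise, the unmodified FPF is well posed and exact whenever the
support of the prior has upper box dimension less than one. This includes all
finitely supported priors. On the other hand, a prior on a torus is exhibited
for which the unmodified FPF has no solution.

\medskip
Earlier work obtains admissibility from a Poincar\'e inequality for the
posterior. On Lie groups, \cite[Thm.~2]{ZTM2} assumes a spectral gap that is
uniform on $[0,T]$. In Euclidean space, such inequalities are proved for certain
models with prior densities in \cite{LMMR,PRS}. Other work, including recent
work, concerns approximations of the gain \cite{PS,WSL,YL}. The superposition
principle of \cite{LSZ} produces a particle from a stochastic Fokker--Planck
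equation, but requires coefficients that are integrable against the solution in
space and time. The $e^{c/t}$ bound excludes both this hypothesis and a uniform
spectral gap.

Several ingredients are borrowed. Gains other than the Poisson gain appear in
\cite{CX,PRS}. The small-time estimates rest on the integration by parts formula
of Kusuoka and Stroock \cite{KS,Ku}, which was applied to filtering in
\cite{CLL}, and on the scaling of brackets used in \cite{NSW}. Keeping a
diffusion away from a bad set by means of its known marginals is an idea from
stochastic mechanics \cite{Zh}. What is new here is a gain that sends the
long-range transport through thin walls, and a proof of existence and uniqueness
from $t=0$ that uses only bounds in probability on the gain.

Notation is collected in Sec.~\ref{sec:pre}, and Sec.~\ref{sec:prob} states the
filtering problem. The gain and the results are in Sec.~\ref{sec:fpf}.
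Sec.~\ref{sec:ex} specializes them to $SO(2)$ and $SO(3)$. Proofs are deferred
to the appendix.

\section{Preliminaries}\label{sec:pre}

Throughout, $G$ is a compact connected matrix Lie group of dimension $d\ge1$,
with Lie algebra $\clG$ and normalized Haar measure $\ud x$. A map $V:G\to\clG$
is identified with the vector field $xV(x)$, which acts by
\[
V\cdot f(x)=\frac{\ud}{\ud s}\Big|_{s=0}f\big(x\exp(sV(x))\big).
\]
Constant fields have zero divergence. The gradient refers to any fixed inner
product on $\clG$. Distances refer to a bi-invariant metric, for which the
curves $x\exp(sV)$, $V\in\clG$, are geodesics. The open $s$-neighborhood of a
set $\Sigma$ is written $\Sigma^s$.

Given fields $V_0,\dots,V_m$ and a word
$\alpha=(\alpha_1,\dots,\alpha_l)$ in the letters $0,\dots,m$, put
\[
V_\alpha=[\cdots[V_{\alpha_1},V_{\alpha_2}],\dots,V_{\alpha_l}].
\]
The weight $\|\alpha\|$ is $l$ plus the number of zeros in $\alpha$.

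\section{Filtering Problem with a General Prior}\label{sec:prob}

\subsection{Problem statement}

The signal and the observation are
\begin{align*}
\ud X_t&=X_tV_0(X_t)\ud t+\textstyle\sum_{j=1}^mX_tV_j\circ\ud B_t^j,\\
\ud Z_t&=h(X_t)\ud t+\ud W_t,\qquad Z_0=0.
\end{align*}
Here $V_0:G\to\clG$ and $h:G\to\mathbb R$ are smooth, and
$V_1,\dots,V_m\in\clG$. The standard Wiener processes $B,W$ and the state $X_0$
are independent. The model of \cite{ZTM} has $m=1$. The prior $\pi_0^*$ is any
Borel probability measure, and $\mu_t$ denotes the law of $X_t$. Two assumptions
will be used.

\smallskip
\noindent{\bf (A1)} (H\"ormander's condition) At each $x\in G$, the vectors
$V_\alpha(x)$, $\alpha\ne(0)$, span $\clG$.

\noindent{\bf (A2)} For each $t>0$, the support of $\mu_t$ is $G$.

\smallskip
\begin{remark}\label{rem:A}
If $V_1,\dots,V_m$ generate $\clG$ as a Lie algebra, both assumptions hold for
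every $V_0$ and every prior. For (A2), this follows from Chow's theorem and the
Stroock--Varadhan support theorem \cite{IW}. Assumption (A2) also holds whenever
$\pi_0^*$ has full support, since the signal flow consists of diffeomorphisms.
\eop
\end{remark}

\subsection{Filtering equation}

Let $\UZ=\sigma(Z_s:s\le t)$. The posterior $\pi_t^*(f)=\E[f(X_t)|\UZ]$ solves
the Kushner--Stratonovich equation \cite{BC}
\begin{equation}\label{eq:KS}
\ud\pi_t(f)=\pi_t(\clL^*f)\ud t+\Cov_{\pi_t}(h,f)\,(\ud Z_t-\hat h_t\ud t),
\end{equation}
where $\hat h_t=\pi_t(h)$ and
$\clL^*f=V_0\cdot f+\frac12\sum_jV_j\cdot(V_j\cdot f)$.

On bounded time intervals, the law of $Z$ is equivalent to Wiener measure.
Passing from one to the other changes neither almost sure statements nor
conditional laws given $Z$. Particles are therefore considered under the
{\em reference measure}, for which $Z$ is a Wiener process. The original measure
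is called {\em physical}.

\section{Feedback Particle Filter with a General Prior}\label{sec:fpf}

\subsection{Particle dynamics}

\begin{definition}[Gain law]
A gain law assigns to each $t>0$ and each smooth positive probability density
$p$ a smooth vector field $\K=\K_t[p]$ such that, with $\hat h=\int hp\ud x$,
\begin{equation}\label{eq:gain}
\int(\K\cdot f)\,p\ud x=\int(h-\hat h)f\,p\ud x,\quad f\in\Cinf(G).
\end{equation}
It must be continuous in $p$ for the $\Cinf$ topology, and piecewise constant in
$t$ on compact subsets of $(0,\infty)$. \eop
\end{definition}

\smallskip
The {\em Poisson gain} of \cite{ZTM} is the solution of \eqref{eq:gain} of the
form $\grad(\phi)$. By elliptic regularity it is a gain law.

The FPF moves a representative particle by
\begin{align}
\ud\bX_t={}&\bX_tV_0(\bX_t)\ud t+\textstyle\sum_j\bX_tV_j\circ\ud\bB_t^j\notag\\
&+\bX_t\K(\bX_t,t)\circ\Big(\ud Z_t-\frac{h(\bX_t)+\hat h_t}2\ud t\Big).
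\label{eq:fpf}
\end{align}
Both $\K$ and $\hat h_t$ are computed from the conditional law $\pi_t$ of
$\bX_t$ given $\UZ$. As in \cite[Prop.~1]{ZTM}, the Stratonovich correction is
taken in the space variable. Thus \eqref{eq:fpf} means that, for all
$f\in\Cinf(G)$,
\begin{align}
\ud f(\bX_t)&=\clL f\ud t+\textstyle\sum_jV_j\cdot f\ud\bB_t^j
 +\K\cdot f\ud Z_t,\label{eq:ito}\\
\clL f&=\clL^*f-\tfrac12(h+\hat h_t)\K\cdot f+\tfrac12\K\cdot(\K\cdot f).\notag
\end{align}

\begin{definition}[Solution]\label{def:sol}
Let $(Z,\bB)$ be a Wiener process for a filtration $({\cal F}_t)$ satisfying the
usual conditions. Let $\bX_0$ be ${\cal F}_0$-measurable with law $\pi_0^*$. A
solution is a continuous adapted $G$-valued process $(\bX_t)_{t\ge0}$ such that:
\begin{itemize}
\item for $t>0$, $\pi_t$ has a positive density $p_t$, continuous in $t$ with
values in $\Cinf(G)$;
\item with $\K=\K_t[p_t]$, almost surely
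$\int_0^t(|\clL f|+|\K\cdot f|^2)(\bX_s)\ud s<\infty$, and \eqref{eq:ito} holds
on $[0,\infty)$.
\end{itemize}
The FPF is {\em well posed} if there is a solution adapted to the data
$(\bX_0,Z,\bB)$, and any two solutions with the same data coincide. A solution
is {\em exact} if, almost surely, $\pi_t=\pi_t^*$ for all $t\ge0$. \eop
\end{definition}

\smallskip
No moment of the gain is required. The first result reduces the question to the
initial instant. It is proved in Appendix~\ref{ap:open}.

\smallskip
\begin{proposition}\label{prop:open}
Consider any gain law.

(a) Every solution is exact.

(b) Under (A1)--(A2), $\pi_t^*$ has a smooth positive density $p_t^*$ for $t>0$.
On some filtered space there is a continuous adapted process $(\bX_t)_{t>0}$
with conditional laws $\pi_t^*$ that satisfies \eqref{eq:ito} on $(0,\infty)$
with the gain $\K^*=\K_t[p_t^*]$. \eop
\end{proposition}

\smallskip
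The next result, proved in Appendix~\ref{ap:fail}, shows what can go wrong at
$t=0$.

\smallskip
\begin{proposition}\label{prop:fail}
(a) Suppose $\supp\pi_0^*$ is the union of two disjoint nonempty compact sets on
which $h$ has different conditional means. Consider \eqref{eq:gain} with
$\pi_t^*$ in place of $p\ud x$. It has no solution at $t=0$. For some $c>0$ and
all small $t>0$, every solution satisfies
$\E[\pi_t^*(|\K|^2)]\ge ce^{c/t}$ under the physical measure.

(b) There are a flat torus, a prior and a smooth $h$ such that, with Brownian
motion as the signal, the FPF with the Poisson gain has no solution. \eop
\end{proposition}

\subsection{Gain function for small times}\label{sec:wall}

Assume $d\ge2$ and (A1). Some noise direction is nonzero, so after relabeling
and scaling the metric, $V_1$ has unit length. For large $n$, put
\[
\tau=2^{-n},\qquad I_n=[\tau^2/4,\tau^2),\qquad \ell=n^2\tau,
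\]
and $\nu_n=\mu_{\tau^2/4}+\tau^{-2}\int_{I_n}\mu_t\ud t$. During $I_n$,
probability is moved along $V_1$ to a nearby wall, and the rest of the transport
takes place inside the walls.

\smallskip
\noindent{\em 1. Walls:} Take a maximal set of points with mutual distances at
least $\ell$. Let $\Sigma$ be the union of the spheres of radius $\ell$ about
them. It is shown in Appendix~\ref{ap:main} that $\Sigma$ is connected and,
after a deterministic left translation, satisfies
\begin{equation}\label{eq:thin}
\nu_n(\Sigma^{6\tau})\le Cn^{-2}.
\end{equation}
Let $\chi:G\to[0,1]$ be smooth, equal to $1$ on $\Sigma^\tau$ and supported in
$\Sigma^{3\tau}$, with $k$-th derivatives $O(\tau^{-k})$.

\smallskip
\noindent{\em 2. Transport to the walls:} Fix a smooth function $\theta$ with
$\theta(0)=1$ and $\theta=0$ on $[1,\infty)$. With $T_sx=x\exp(-s\tau V_1)$,
$L=3n^2$ and $g=(h-\hat h)p$, define
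\begin{align}
a(x,s)&=\theta\Big(\int_0^s\chi(T_{s'}x)\ud s'\Big),\notag\\
w(x)&=-\tau\int_0^La(x,s)\,g(T_sx)\ud s.\label{eq:w}
\end{align}
The residual $g+V_1\cdot w$ has mean zero and is supported in $\supp\chi$
(Appendix~\ref{ap:main}).

\smallskip
\noindent{\em 3. Transport inside the walls:} The open set $\Sigma^{4\tau}$ is
connected. Hence there is a continuous linear map ${\cal R}_n$ that sends each
smooth mean-zero $f$ supported in $\supp\chi$ to a smooth field, compactly
supported in $\Sigma^{4\tau}$, with divergence $f$. This is the compactly
supported Poincar\'e lemma in top degree (cf.\ \cite{Mo}). Set
\begin{equation}\label{eq:new}
\K_t[p]=\frac1p\Big(wV_1-{\cal R}_n(g+V_1\cdot w)\Big),\qquad t\in I_n.
\end{equation}
Then $\dv(p\K)=-g$, which is \eqref{eq:gain}.

\smallskip
Given $t_*>0$, fix a large $n_0$ with $4^{-n_0}\le t_*$. The
{\em modified gain} is \eqref{eq:new} for $n\ge n_0$, and is the Poisson gain
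for $t\ge4^{-n_0}$.

\subsection{Well-posedness and exactness}

The main result follows. Its proof occupies Appendices~\ref{ap:crit}
and~\ref{ap:main}.

\smallskip
\begin{theorem}\label{thm:main}
(a) Let $d\ge2$ and assume (A1)--(A2). For every $t_*>0$, the FPF with the
modified gain is well posed and exact.

(b) Let $d\ge1$. Suppose that $V_1,\dots,V_m$ span $\clG$ and that
$\supp\pi_0^*$ has upper box dimension less than one. Then the FPF with the
Poisson gain is well posed and exact. \eop
\end{theorem}

\smallskip
Call a filtering problem {\em solvable} if some gain law gives a well-posed and
exact FPF. The following characterization is proved in Appendix~\ref{ap:iff}.

\smallskip
\begin{theorem}\label{thm:iff}
Let $d\ge2$ and fix $V_1,\dots,V_m$.

(a) The problem is solvable for every $V_0$, every $h$ and every prior if and
only if $V_1,\dots,V_m$ generate $\clG$.

(b) Let $V_0$ be constant. The problem is solvable for every $h$ and every prior
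of full support if and only if (A1) holds.

If either condition fails, the corresponding class contains a problem for which
no It\^o process on $G$, with initial value independent of $Z$, has the
conditional laws $\pi_t^*$, $t\ge0$. \eop
\end{theorem}

\smallskip
\begin{remark}
If the prior has a smooth positive density, the proof of
Proposition~\ref{prop:open}(b) can be started at time $0$. Every gain law then
gives a well-posed and exact FPF, without (A1)--(A2). The content of
Theorem~\ref{thm:main} lies in the remaining priors. \eop
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Priors on $SO(2)$}

Any nonzero noise direction spans $so(2)$. By Theorem~\ref{thm:main}(b), the
mean-field phase filter of \cite{ZTM} is well posed and exact for every finite
set of initial phases, and for every prior carried by a middle-thirds Cantor
set. An arbitrary prior can be handled by giving the particle one auxiliary
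coordinate: append an independent unobserved Brownian phase to the signal, and
apply Theorem~\ref{thm:main}(a) on $SO(2)\times SO(2)$.

\subsection{Priors on $SO(3)$}

Two linearly independent elements generate $so(3)$. Thus noise about two axes
makes the attitude problem solvable for every prior. With noise about three
independent axes and finitely many hypotheses, the Poisson gain can be used at
all times.

Consider next the model of \cite{ZTM},
\[
\ud R_t=R_t\,\Omega\ud t+R_tV_1\circ\ud B_t,
\]
with $\Omega$ constant. Here (A1) holds exactly when $\Omega$ and $V_1$ are
linearly independent. In that case every prior of full support is covered,
including purely atomic ones.

This model also shows that (A2) cannot be omitted. If $v$ is the axis of $V_1$,
then $R_tv$ has bounded velocity. Take a two-point prior whose points differ in
both $Rv$ and $h$. The two parts of the posterior stay separated for a positive
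time, so a continuous particle cannot pass between them. Their posterior weights
nevertheless change, as in Appendix~\ref{ap:iff}.

\section{Conclusions}

On compact connected groups of dimension at least two, a bracket condition on
the noise decides whether an exact FPF exists for all drifts, sensors and
priors. Admissibility of the gain is not needed.

The results concern the mean-field filter. No claim is made about numerical
approximations of the gain. Three cases are not settled here: noncompact groups
such as $SE(3)$; general priors on $SO(2)$ without an auxiliary coordinate; and
the classification of individual priors for which (A1) holds but (A2) fails.

\appendix

Below, $Vf$ stands for $V\cdot f$, and
\[
\zeta=1\wedge\inf\{t:|Z_t|=1\}.
\]
The constants $c,C>0$ are deterministic and do not depend on $n,t,x$. Since the
signal has bounded coefficients,
\begin{equation}\label{eq:exit}
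\Prob(\dist(X_t,X_0)\ge s)\le Ce^{-cs^2/t},\qquad t\le1.
\end{equation}

\subsection{Estimates for the posterior}\label{ap:est}

\noindent{\em Pathwise form} \cite{Cl}. Freeze a continuous path $Z$, and let
$\tilde\E$ denote expectation over the signal. Put
\[
\Phi_t=\exp\Big(-\int_0^tZ_s\ud[h(X_s)]-\frac12\int_0^th(X_s)^2\ud s\Big)
\]
and $q_t(f)=\tilde\E[\Phi_tf(X_t)]$. By It\^o's formula,
\begin{equation}\label{eq:rob}
\begin{gathered}
\tfrac{\ud}{\ud t}q_t(f)=q_t(A_tf),\\
A_tf=e^{Z_th}\clL^*(e^{-Z_th}f)-\tfrac12h^2f.
\end{gathered}
\end{equation}
Both $A_t$ and its adjoint equal $\frac12\sum V_j^2$ plus lower-order terms
whose coefficients are continuous from time into $\Cinf(G)$. The Feynman--Kac
formula and the smoothness of stochastic flows \cite{Kun} solve the backward
problem for $A_t$ and the forward problem for its adjoint. For smooth data, the
solutions are $C^1$ in time with values in $\Cinf(G)$, and positive data give
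positive solutions. Pairing with backward solutions shows that a weakly
continuous measure solution of \eqref{eq:rob} is determined by its initial
value.

Let $\pi$ be a weakly continuous probability-valued solution of \eqref{eq:KS}
starting from $\pi_0^*$. Then
$\rho_t=\pi_t\exp(\int_0^t\hat h\ud Z-\frac12\int_0^t\hat h^2\ud s)$ solves
\[
\ud\rho_t(f)=\rho_t(\clL^*f)\ud t+\rho_t(hf)\ud Z_t,
\]
and $e^{-Z_th}\rho_t$ solves \eqref{eq:rob}. Hence $\rho_t=e^{Z_th}q_t$, and
$\pi^*$ is the only such solution of \eqref{eq:KS}. Also $\E\rho_t=\mu_t$ under
the reference measure. For $t\le\zeta$, all moments of $\Phi_t^{\pm1}$ are
bounded, so $c\le q_t(1)\le C$ and
\begin{equation}\label{eq:comp}
cq_t\le\pi_t^*\le Cq_t,\qquad \E[1_{t\le\zeta}\,\pi_t^*]\le C\mu_t.
\end{equation}

\noindent{\em Scaled fields.} Assume (A1). By compactness there is $r$ such that
the $V_\alpha$ indexed by
$\clA=\{\alpha\ne(0):\|\alpha\|\le r\}$ span $\clG$ everywhere. Put
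$Y_\alpha=\tau^{\|\alpha\|}V_\alpha$. In particular $Y_0=\tau^2V_0$, and
$Y_j=\tau V_j$ for $j\ge1$. The symbol $Y^J$ denotes a product of $|J|$ fields
$Y_\alpha$ with $\alpha\in\clA$.

Call a family of functions or fields {\em regular} if it is bounded in every
$C^k(G)$, uniformly in its parameters. Call a field {\em controlled} if it is a
combination of the $Y_\alpha$, $\alpha\in\clA$, with regular coefficients. By
(A1), $\tau^r$ times a regular field is controlled. So $Y_\alpha$ is controlled
for every $\alpha\neq(0)$, and for $0\le j\le m$,
\begin{equation}\label{eq:br}
Y\text{ controlled}\ \Longrightarrow\ [Y_j,Y]\text{ controlled}.
\end{equation}

The following formula of Kusuoka and Stroock \cite{KS,Ku} is used. Let $X^x$ be
the signal started at $x$, and let $\alpha\in\clA$. For every Malliavin-smooth
$\Phi$ there is a Malliavin-smooth $\Phi'$ such that, for all smooth $f$,
\begin{equation}\label{eq:ibp}
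\tilde\E[\Phi\,(V_\alpha f)(X_t^x)]
=t^{-\|\alpha\|/2}\,\tilde\E[\Phi'f(X_t^x)].
\end{equation}
If $\Phi$ ranges over a set bounded in all Malliavin--Sobolev norms, so does
$\Phi'$, uniformly in $x$ and $t\in(0,1]$.

The references work in Euclidean space under the UFG condition: brackets beyond
some weight are $C_b^\infty$-combinations of those up to that weight. To apply
them, identify a neighborhood of $G$ in matrix space with $G\times$(ball), and
multiply each $V_j$ by a cutoff $\beta$ of the second variable. A bracket of
length $l$ becomes $\beta^lV_\alpha$, so the condition holds with weight $2r$.

\smallskip
\begin{lemma}\label{lem:dens}
Under (A1)--(A2), $q_t$ has a positive density $q=q_t(x)$, which is $C^1$ from
$(0,\infty)$ into $\Cinf(G)$. For $t\in I_n$ with $t\le\zeta$, every $J$ and
every $1\le b<\infty$,
\begin{equation}\label{eq:mom}
\int\Big|\frac{Y^Jq}{q}\Big|^bq\ud x\le C_{J,b},\qquad
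\|Y^Jq\|_\infty\le C_J\tau^{-rd}.
\end{equation}
\end{lemma}

\smallskip
\noindent{\em Proof.}
The exponent of $\Phi_t$ consists of time integrals and It\^o integrals of
smooth functions of $X_s$, multiplied by $Z_s$ or $1$. So for $t\le1$ the
Sobolev norms of $\Phi_t^{\pm1}$ are bounded in terms of $\sup_{s\le t}|Z_s|$.
The adjoint of $Y_\alpha$ is $-Y_\alpha$ plus a regular function, and $t$ is
comparable to $\tau^2$. Iterating \eqref{eq:ibp} and integrating over the prior
gives, in the sense of distributions,
\begin{equation}\label{eq:dual}
(Y^Jq_t)(f)=\tilde\E[\Phi^Jf(X_t)],
\end{equation}
with all moments of $\Phi^J$ bounded. Thus all derivatives of $q_t$ are finite
measures, and $q_t$ is smooth. The same holds for the measure
$q_t^-(f)=\tilde\E[\Phi_t^{-1}f(X_t)]$.

By H\"ormander's theorem, the transition density $P_s(x,y)$ is smooth in
$(x,y)$. The function $\int P_s(x,y)\ud x$ solves the forward equation with
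datum $1$, so it is positive. By (A2), the density
$\bar p_t(y)=\int P_{t/2}(x,y)\mu_{t/2}(\ud x)$ of $\mu_t$ is then positive. The
Cauchy--Schwarz inequality gives $\bar p_t^2\le q_tq_t^-$, so $q_t>0$.
Restarting \eqref{eq:rob} at arbitrarily small positive times proves the first
assertion.

Let $b>1$ have conjugate exponent $b'$. By H\"older's inequality,
\eqref{eq:dual} is bounded by
\[
\tilde\E[|\Phi^J|^b\Phi_t^{1-b}]^{1/b}\,q_t(|f|^{b'})^{1/b'}.
\]
Duality gives the first bound, and the case $b=1$ follows. The second bound
follows from the embedding $W^{d,1}(G)\subset L^\infty(G)$, since $\tau^r$ times
a constant field is controlled. \eop

\subsection{Proof of Proposition \ref{prop:open}}\label{ap:open}

(a) Future increments of $Z$ are independent of ${\cal F}_t$. Hence $\pi_t$ is
also the law of $\bX_t$ given the whole path $Z$. It has a weakly continuous
version with $\pi_0=\pi_0^*$. On $[s,t]$ with $s>0$, stop when the $C^1$ norm of
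$\K$ becomes large; this is a stopping time of $Z$. Conditioning \eqref{eq:ito}
on $Z$ gives
\begin{equation}\label{eq:lin}
\ud\pi_t(f)=\pi_t(\clL f)\ud t+\pi_t(\K f)\ud Z_t.
\end{equation}
The next computation is that of \cite{ZTM}. Applying \eqref{eq:gain} to $f$ and
to $\K f$ gives $\pi_t(\K f)=\Cov_{\pi_t}(h,f)$ and
\[
\tfrac12\pi_t\big(\K\K f-(h+\hat h_t)\K f\big)=-\hat h_t\,\pi_t(\K f).
\]
So \eqref{eq:lin} is \eqref{eq:KS}. The latter has bounded coefficients, so one
may let $s\downarrow0$. Uniqueness for \eqref{eq:KS} gives $\pi=\pi^*$.

(b) Lemma~\ref{lem:dens} provides $p_t^*$. Freeze $\K=\K^*$ and
$\hat h_t=\pi_t^*(h)$. On $[s,\infty)$, $s>0$, equation \eqref{eq:ito} is then
an SDE on a compact manifold, with adapted coefficients that are locally bounded
in every $C^k$. It has a unique strong solution. Start it from a variable with
law $\pi_s^*$ given $Z$, independently of the later increments of $\bB$. Its
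conditional law solves the linear equation \eqref{eq:lin}. So does $\pi^*$, by
the computation above.

The difference $\upsilon$ of these two solutions vanishes by the energy method
of \cite{KR}, as follows. It is bounded in $H^{-l}(G)$ for $l>d/2$, so It\^o's
formula applies to its squared norm in $H^{-l-2}(G)$. Let $P$ be a real
first-order differential operator, with adjoint $P^\star$ in that space. Both
$P_0=P+P^\star$ and $[P_0,P]$ are pseudodifferential operators of order zero.
Therefore
\[
\langle P^2\upsilon,\upsilon\rangle+\|P\upsilon\|^2
=\tfrac12\langle(P_0^2+[P_0,P])\upsilon,\upsilon\rangle\le C_P\|\upsilon\|^2,
\]
and $|\langle P\upsilon,\upsilon\rangle|\le C_P\|\upsilon\|^2$. Here $C_P$
depends on finitely many derivatives of the coefficients. Apply this to the
transposes of $\K^*$, of the $V_j$ and of the drift. After stopping, Gronwall's
lemma gives $\upsilon=0$.

The laws of $(Z,(\bB_t-\bB_s,\bX_t)_{t\ge s})$ are therefore consistent as
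$s\downarrow0$. Kolmogorov's extension theorem gives the process on
$(0,\infty)$. The increments of $(Z,\bB)$ after $t$ are independent of the joint
past, because this is true for each $s$. So $(Z,\bB)$ is a Wiener process for
the usual augmentation of the joint filtration. \eop

\subsection{Proof of Proposition \ref{prop:fail}}\label{ap:fail}

(a) Take a smooth $f$ equal to $1$ near one of the two sets and to $0$ near the
other. Then $\Cov_{\pi_0^*}(h,f)\ne0$, while $\grad f=0$ on the support. So
there is no gain at $t=0$. Under the physical measure $\E\pi_t^*=\mu_t$. For
small $t$, continuity and \eqref{eq:gain} give
\[
c\le|\E\Cov_{\pi_t^*}(h,f)|^2\le\E[\pi_t^*(|\K|^2)]\,\mu_t(|\grad f|^2).
\]
The last factor is at most $Ce^{-c/t}$ by \eqref{eq:exit}.

(b) Assouad's theorem \cite{As} gives a bi-Lipschitz embedding of
$([0,1],|\cdot|^{1/3})$ in some $\mathbb R^d$. After scaling, one obtains a
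curve $\xi$ in $G=\mathbb R^d/2\pi\mathbb Z^d$ with
\[
C_0^{-1}|s-s'|\le\dist(\xi(s),\xi(s'))^3\le C_0|s-s'|.
\]
Let $\pi_0^*$ be the image of Lebesgue measure, and $X_t=X_0+B_t$.

{\em Step 1: a test function,} in the spirit of Whitney's example \cite{Wh}. Let
\[
f(x)=\min_{s}\{s+16C_0\dist(x,\xi(s))^3\}.
\]
Let $\varrho_0$ be the distance from $x$ to the curve, and $\varrho$ the
distance to a minimizing point. Comparison with a nearest point gives
$16C_0\varrho^3\le16C_0\varrho_0^3+8C_0\varrho^3$, so
$\varrho^3\le2\varrho_0^3$. Hence $f(\xi(s))=s$, and the Lipschitz function $f$
satisfies $|\grad f|\le C\varrho_0^2$ almost everywhere. It follows that
$\mu_t(|\grad f|^4)\le Ct^4$. Choose a smooth $h$ so close to $f$ that
$\Cov_{\pi_0^*}(h,f)>0$.

{\em Step 2: $c\mu_t\le\pi_t^*\le C\mu_t$ for $t\le\zeta$.} Given $X_0$ and
$B_t=v$, the path $B$ is a Brownian bridge. Its drift has total variation at
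most $|v|+\int_0^t|\beta_s|(t-s)^{-1}\ud s$, where $\beta$ is a centered bridge.
By Fernique's theorem and scaling, the integral has Gaussian tails uniformly in
$t\le1$. Thus
\[
\tilde\E[\Phi_t^{\pm1}|X_0,B_t=v]\le Ce^{C|v|}.
\]
Given $(X_0,X_t)$, the vector $v$ ranges over a coset of $2\pi\mathbb Z^d$ with
weights proportional to $e^{-|v|^2/2t}$. So
$\tilde\E[\Phi_t^{\pm1}|X_t]\le C$. Jensen's inequality and \eqref{eq:comp} give
the claim.

{\em Step 3: $\pi_t^*(|\K^*|^2)\le Ct^{-2}$ for $t\le\zeta$.} For smooth $u$,
let $\bar u(s)$ and $e(s)$ be the means of $u$ and $|\grad u|^2$ at
$\xi(s)+B_t$. The variance of $u(\xi(s)+B_t)$ is at most $te(s)$. If
$|s-s'|\le2t^{3/2}$, the two Gaussian laws have bounded $\chi^2$-divergence, so
\[
|\bar u(s)-\bar u(s')|^2\le Cte(s).
\]
Divide $[0,1]$ into $M=\lceil t^{-3/2}\rceil$ equal intervals. Join two
independent uniform points by a chain with one uniform point in each
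intermediate interval. The Cauchy--Schwarz inequality bounds the variance of
$\bar u$ by $CM^2t\int_0^1e$. So $\mu_t$ has Poincar\'e constant at most
$Ct^{-2}$, and by Step~2 the same is true of $\pi_t^*$. Testing \eqref{eq:gain}
with $\phi$ gives the claim.

{\em Step 4.} For each small $t$, with probability at least $1/2$, one has
$t\le\zeta$ and $\Cov_{\pi_t^*}(h,f)\ge c$. On this event, \eqref{eq:gain},
H\"older's inequality and Steps~1--3 give, for any $\epsilon>0$,
\[
c\le\pi_t^*(|\K^*||\grad f|)\le C\epsilon+C\,\pi_t^*(|\K^*|>\epsilon/t)^{1/4}.
\]
A solution would be exact. Fixing a small $\epsilon$, it would satisfy
$\Prob(|\K^*(\bX_t,t)|>\epsilon/t)\ge c_1>0$ for all small $t$. For small $t_1$,
with probability at least $c_1/2$, this inequality for $\K^*$ then holds on a
fraction at least $c_1/2$ of $(0,t_1)$. In that case
\[
\int_0^1|\K^*(\bX_t,t)|^2\ud t\ge\frac{c_1\epsilon^2}{2t_1}.
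\]
Letting $t_1\downarrow0$ shows that the integral is infinite with positive
probability. This contradicts Definition~\ref{def:sol}. \eop

\subsection{A criterion for well-posedness}\label{ap:crit}

Assume (A1)--(A2). Fix $\delta\in(0,1/5]$ and put $\eta=\tau^\delta$. Here and
in Appendix~\ref{ap:main}, estimates refer to large $n$ and to $t\in I_n$ with
$t\le\zeta$, unless stated otherwise. Choose an integer $N\ge(rd+1)/\delta$ and
define
\[
S=\Big(\tau^2+\sum_{|J|\le N}\eta^{2|J|}(Y^Jq)^2\Big)^{1/2},\quad
D=\tau^2\partial_t+Y_0.
\]
The sum includes the empty product, so $q\le S$. For every $J$,
\begin{equation}\label{eq:S}
|Y^Jq|+|Y^JS|\le C_J\eta^{-|J|}S,\qquad|DS|\le C\eta^{-2}S.
\end{equation}
Indeed, the bound for $Y^Jq$ is immediate if $|J|\le N$. If $|J|>N$, then
\eqref{eq:mom} gives $\eta^{|J|}|Y^Jq|\le C_J\tau\le C_JS$. The chain rule then
bounds $Y^JS$. By \eqref{eq:rob}, $Dq-\frac12\sum_{j\ge1}Y_j^2q$ is a
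combination of $q,Y_1q,\dots,Y_mq$ with regular coefficients. Together with
\eqref{eq:br}, this gives $|DY^Jq|\le C_J\eta^{-|J|-2}S$, and hence the bound
for $DS$.

Moreover,
\begin{equation}\label{eq:S2}
\int S\ud x\le C,\qquad\pi_t^*(S>2q)\le C\tau.
\end{equation}
The first bound follows from \eqref{eq:mom}. If $S>2q$, then either $q<\tau$, or
$|Y^Jq|/q>c/\eta$ for some $1\le|J|\le N$. So the second bound follows from
\eqref{eq:comp} and from \eqref{eq:mom} with $b=1/\delta$.

\smallskip
\begin{lemma}\label{lem:crit}
Consider a gain law. Suppose that for each large $n$ there are a $\UZ$-adapted
function $Q\ge0$, which is $C^1$ in $t$ with values in $\Cinf(G)$, and a
deterministic smooth $\psi:G\to[0,1]$, such that the following hold for
$|J|\le2$.

\noindent(C1) $|Y^JQ|\le C\eta^{-2|J|}Q$, $\ |DQ|\le C\eta^{-4}Q$, and
$\E[1_{t\le\zeta}\,\pi_t^*(Q>q)]\le C\eta^5$.

\noindent(C2) $|Y^J\psi|+|D\psi|\le C$ and $\nu_n(\supp\psi)\le Cn^{-2}$.

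\noindent(C3) On $O=\{S+Q<8q\}$ there are progressively measurable functions
$k_1,\dots,k_m$, smooth in $x$ and determined by $Z$, with
$|Y^Jk_j|\le C\eta^5$. On $O\cap\{\psi<1\}$, one has $\K^*=\sum_jk_jV_j$.

Then the FPF is well posed and exact.
\end{lemma}

\smallskip
\noindent{\em Proof. Step 1: truncation.} Let $\gamma=q/(S+Q)\in(0,1]$. By
\eqref{eq:S}, \eqref{eq:S2} and (C1), for $|J|\le2$,
\begin{equation}\label{eq:gam}
\begin{gathered}
|Y^J\gamma|\le C\eta^{-2|J|},\qquad|D\gamma|\le C\eta^{-4},\\
\E[1_{t\le\zeta}\,\pi_t^*(\gamma<1/3)]\le C\eta^5.
\end{gathered}
\end{equation}
Multiply $k_j$ by a fixed smooth function of $\gamma$ that equals $0$ for
$\gamma\le1/7$ and $1$ for $\gamma\ge1/6$. Extend the product by zero and call
it $\tilde k_j$. Put
\[
\tilde b_j=\tfrac12\textstyle\sum_i\tilde k_iV_i\tilde k_j
-\tfrac12(h+\hat h_t)\tilde k_j.
\]
On all of $G$, for $|J|\le2$ and $|J'|\le1$,
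\begin{equation}\label{eq:kb}
|Y^J\tilde k_j|\le C\eta,\qquad\tau|Y^{J'}\tilde b_j|\le C\eta.
\end{equation}

Let $\varphi$ be smooth with values in $[0,1]$, equal to $1$ on $[0,1/5]$ and to
$0$ on $[1/3,1]$. Put $F=\varphi(\gamma)+\psi$. On the open set $\{F<1\}$ one
has $\K^*=\sum\tilde k_jV_j$, and so
\begin{equation}\label{eq:L}
\clL=\clL^*+\textstyle\sum_j\tilde b_jV_j
+\frac12\sum_{i,j}\tilde k_i\tilde k_jV_iV_j.
\end{equation}

{\em Step 2: the particle avoids $\{F\ge1\}$ at small times.} Let $\bX$ be any
process as in Proposition~\ref{prop:open}(b). On $\{F<1\}$, the operator
$\tau^2(\partial_t+\clL)-D$ is a combination of the $Y_j$ and $Y_iY_j$,
$i,j\ge1$, with bounded coefficients. Hence, on that set,
\[
|(\partial_t+\clL)F|\le C\tau^{-2}
\big(\eta^{-4}1_{\gamma<1/3}+1_{\supp\psi}\big).
\]
The function $F$ is adapted and $C^1$ in time, so It\^o's formula applies to
$F(\bX_t,t)$ without additional cross-variation terms. On
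$\{\tau^2/4<\zeta\}$, apply it from $\tau^2/4$ until $F\ge1$, or until
$\tau^2\wedge\zeta$ if that is earlier. The stochastic integrands are bounded.
The conditional law of $\bX_t$ is $\pi_t^*$, so \eqref{eq:comp}, \eqref{eq:gam}
and (C2) bound the expected initial value and the expected drift. The result is
\[
\Prob\big(F(\bX_t,t)\ge1\text{ for some }t\in I_n,\ t<\zeta\big)
\le C(\eta+n^{-2}).
\]
This is summable in $n$, and $\zeta>0$. By the Borel--Cantelli lemma, almost
surely $F(\bX_t,t)<1$ for all sufficiently small $t>0$.

{\em Step 3: existence.} By Step~2, \eqref{eq:kb} and \eqref{eq:L}, almost
surely $\K^*f(\bX_t)=O(1)$ and $\clL f(\bX_t)=O(t^{-1/2})$ as $t\downarrow0$. So
the integrals in \eqref{eq:ito} converge at $0$. Taking for $f$ the matrix
entries shows that $\bX_0=\lim_{t\downarrow0}\bX_t$ exists. It is
${\cal F}_0$-measurable by right continuity, and its law is
$\lim_{t\downarrow0}\E\pi_t^*=\pi_0^*$. Thus a solution exists on some filtered
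space.

{\em Step 4: pathwise uniqueness.} Let $\bX^0,\bX^1$ be solutions with the same
data. Both are exact, so both use the gain $\K^*$, and Step~2 applies to both.
Hence there is a stopping time $\sigma$, with $0<\sigma\le\zeta$ almost surely,
such that both stay in $\{F<1\}$ during $(0,\sigma)$. For $e=0,1$, define
$\mathbb R^m$-valued processes
\[
k_t^e=1_{t<\sigma}\tilde k(\bX_t^e,t),\qquad
b_t^e=1_{t<\sigma}\tilde b(\bX_t^e,t),
\]
and $M^e=\bB+\int k^e\ud Z+\int b^e\ud t$. Note that $|k^e_t|\le C$ and
$|b^e_t|\le Ct^{-1/2}$. Hence
\[
\Delta_n=\sup_{0<t<4^{-n}}
\big(\|k^1_t-k^0_t\|_{2}+\sqrt t\,\|b^1_t-b^0_t\|_{2}\big)
\]
is finite, where $\|\cdot\|_2$ is the norm of $L^2(\Prob)$.

For $\lambda\in[0,1]$, put $M^\lambda=(1-\lambda)M^0+\lambda M^1$ and solve
\[
\ud X^\lambda=X^\lambda V_0(X^\lambda)\ud t
+\textstyle\sum_jX^\lambda V_j\circ\ud M^{\lambda,j},\quad X_0^\lambda=\bX_0.
\]
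By \eqref{eq:L}, $X^e=\bX^e$ on $[0,\sigma]$ for $e=0,1$. The solution is smooth
in $\lambda$ \cite{Kun}. If $\Xi_t$ is the derivative of its flow, then, along
$X^\lambda$,
\begin{align*}
\ud(\Xi^{-1}\partial_\lambda X^\lambda)
&=\textstyle\sum_j\Xi^{-1}V_j\circ\ud(M^1-M^0)^j,\\
\ud(\Xi^{-1}Y_\alpha)&=\Xi^{-1}[V_0,Y_\alpha]\ud t\\
&\quad+\textstyle\sum_j\Xi^{-1}[V_j,Y_\alpha]\circ\ud M^{\lambda,j}.
\end{align*}

Fix $n$, and keep $\tau=2^{-n}$ fixed on the whole interval $[0,\tau^2)$. By
\eqref{eq:br}, $[Y_j,Y_\alpha]=\sum_\beta(\Gamma_j)_{\beta\alpha}Y_\beta$ with
regular matrices $\Gamma_j$ indexed by $\clA$. Regard $\mathbb R^m$ as the
subspace of $\mathbb R^{\clA}$ indexed by the one-letter words. Let $y$ solve
$y_0=0$ and
\begin{align*}
\ud y={}&-\tau^{-2}\Gamma_0y\ud t
-\tau^{-1}\textstyle\sum_{j\ge1}\Gamma_jy\circ\ud M^{\lambda,j}\\
&+\tau^{-1}\ud(M^1-M^0),
\end{align*}
with $\Gamma_j$ evaluated at $X^\lambda$. By the product rule,
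$\sum y_\alpha\Xi^{-1}Y_\alpha$ has the same differential as
$\Xi^{-1}\partial_\lambda X^\lambda$. Therefore
\begin{equation}\label{eq:var}
\partial_\lambda X_t^\lambda=\textstyle\sum_{\alpha\in\clA}
y_{\alpha,t}\,Y_\alpha(X_t^\lambda).
\end{equation}

In It\^o form, the diffusion coefficient of $y$ is bounded by
$C\tau^{-1}(|y|+|k^1-k^0|)$. Since $t\le\tau^2$, its drift is bounded by
\[
C\tau^{-1}t^{-1/2}\big(|y|+|k^1-k^0|+\sqrt t\,|b^1-b^0|\big).
\]
After localization, this gives
\[
\E|y_t|^2\le C\int_0^t\tau^{-1}s^{-1/2}\big(\E|y_s|^2+\Delta_n^2\big)\ud s.
\]
The kernel has integral $2$ over $[0,\tau^2]$. By Gronwall's lemma,
$\|y_t\|_2\le C\Delta_n$, uniformly in $n$ and $\lambda$.

For $t\in I_n$, integrate the $\lambda$-derivatives of
$\tilde k(X^\lambda_t,t)$ and $\tilde b(X^\lambda_t,t)$ over $[0,1]$. By
\eqref{eq:kb} and \eqref{eq:var},
\[
\|k^1_t-k^0_t\|_2+\sqrt t\,\|b^1_t-b^0_t\|_2\le C2^{-n\delta}\Delta_n.
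\]
The same holds for each $n'\ge n$, and $\Delta_{n'}\le\Delta_n$. So
$\Delta_n\le C2^{-n\delta}\Delta_n$, and $\Delta_n=0$ for large $n$. The two
solutions therefore agree on $[0,\sigma\wedge4^{-n}]$. Uniqueness for the SDE on
$[s,\infty)$, for each rational $s>0$, extends the agreement to all times.

{\em Step 5: strong existence.} Two copies of the solution in Step~3,
conditionally independent given $(\bX_0,Z,\bB)$, are solutions for a common
filtration. By Step~4 they coincide, so the solution is adapted to the data.
This is the Yamada--Watanabe argument \cite{IW}. Exactness is
Proposition~\ref{prop:open}(a). \eop

\subsection{Proof of Theorem \ref{thm:main}}\label{ap:main}

\noindent{\bf Part (a).} The claims of Sec.~\ref{sec:wall} are checked first.
Take $n$ so large that $6\tau<\ell$ and $10\ell$ is less than the injectivity
radius.

{\em The walls.} The open balls of radius $\ell$ about the chosen points cover
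$G$, and there are at most $C\ell^{-d}$ of them. Each boundary sphere is
connected, because $d\ge2$. If two distinct balls meet, their centers are at a
distance in $[\ell,2\ell)$. On the geodesic through the centers, the first
sphere has one point inside the second ball and one point outside it. So the two
spheres meet. Since $G$ is connected, so is $\Sigma$.

The volume of $\Sigma^{6\tau}$ is at most
$C\ell^{-d}\ell^{d-1}\tau=Cn^{-2}$. The Haar average of
$\nu_n(x\Sigma^{6\tau})$ over $x$ equals this volume times $\nu_n(G)\le2$. Some
translate therefore satisfies \eqref{eq:thin}.

{\em The residual.} The geodesic $s\mapsto T_sx$ has speed $\tau$. By $s=2n^2$
it has left a ball containing $x$, and so has crossed $\Sigma$. After the
crossing it spends a unit of time in $\Sigma^\tau$. Hence $a(x,0)=1$ and
$a(x,L)=0$. The operator $Y_1+\partial_s$ annihilates $g(T_sx)$, and it sends
$\int_0^s\chi(T_{s'}x)\ud s'$ to $\chi(x)$. Therefore
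\[
V_1w(x)=-g(x)-\chi(x)\int_0^L\theta'(\cdots)\,g(T_sx)\ud s,
\]
where $\theta'$ has the same argument as $\theta$ in the definition of $a$. So
$g+V_1w$ is supported in $\supp\chi$. Its mean is zero because $V_1$ is
divergence free.

{\em Derivatives along $T_s$.} For $\alpha\in\clA\cup\{(0)\}$, Taylor's formula
gives
\[
(T_s)_*Y_\alpha=\sum_{i<r}\frac{s^i}{i!}(\mathrm{ad}\,Y_1)^iY_\alpha
+(s\tau)^rR_s,
\]
with $R_s$ regular for $0\le s\le L$. By \eqref{eq:br},
$L^{-r}((T_s)_*Y_\alpha-Y_\alpha)$ is controlled. Consequently, for $|J|\le2$
and smooth $f$,
\begin{equation}\label{eq:push}
\begin{aligned}
|Y^J(f\circ T_s)|&\le n^C\textstyle\sum_{|J'|\le|J|}|Y^{J'}f|\circ T_s,\\
|D(f\circ T_s)|&\le\big(|Df|+n^C\textstyle\sum_{\alpha\in\clA}|Y_\alpha f|\big)
\circ T_s.
\end{aligned}
\end{equation}

{\em The criterion.} Take $\delta=1/16$ and
\[
Q=\eta^6\int_0^LS\circ T_s\ud s.
\]
Let $\psi$ equal $1$ on $\Sigma^{4\tau}$ and be supported in $\Sigma^{6\tau}$,
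with $k$-th derivatives $O(\tau^{-k})$. Every $Y_\alpha$ contains a factor
$\tau$, so (C2) follows from \eqref{eq:thin}.

Every fixed power of $n$ is $O(\eta^{-1})$. So \eqref{eq:S} and \eqref{eq:push}
give the derivative bounds in (C1). Since $T_s$ preserves Haar measure,
\eqref{eq:comp} and \eqref{eq:S2} give
\[
\pi_t^*(Q>q)\le C\int Q\ud x\le Cn^2\eta^6\le C\eta^5.
\]

For (C3), take $k_1=w/p_t^*$, and $k_j=0$ for $j>1$. By \eqref{eq:new},
$\K^*=k_1V_1$ on $\{\psi<1\}$. The functions $g/q$ and $q/p_t^*$ are regular.
Also $|Y^J\chi|\le C$, so $|Y^Ja|\le n^C$ by \eqref{eq:push}. From \eqref{eq:w},
\eqref{eq:S} and \eqref{eq:push},
\[
|Y^Jw|\le n^C\tau\eta^{-8}Q,\qquad|J|\le2.
\]
On $O$, both $S$ and $Q$ are at most $8q$, and so
$|Y^J(1/p_t^*)|\le C\eta^{-2}/q$. Hence, on $O$,
\[
|Y^Jk_1|\le n^C\tau\eta^{-10}=n^C\eta^6\le C\eta^5.
\]
Lemma~\ref{lem:crit} proves (a). No bound on ${\cal R}_n$ was used.

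\medskip
\noindent{\bf Part (b).} Assumptions (A1)--(A2) hold by Remark~\ref{rem:A}, with
$r=1$. There is $\kappa\in(0,1/3)$ such that the $s$-neighborhood of
$\supp\pi_0^*$ has volume at most $Cs^{d-1+3\kappa}$. Take
\[
\delta=\kappa/(d+6),\qquad Q=\tau^{1-d-\kappa},\qquad\psi=0.
\]
Split $G$ at distance $n\tau$ from the support. By \eqref{eq:exit} and
\eqref{eq:comp},
\begin{align*}
\E[1_{t\le\zeta}\,\pi_t^*(Q>q)]
&\le Ce^{-cn^2}+CQ(n\tau)^{d-1+3\kappa}\\
&\le C\tau^\kappa\le C\eta^5.
\end{align*}
Thus (C1) and (C2) hold.

Write $p=p_t^*$ and $\K^*=\grad(\phi)=\sum k_jV_j$, where the $k_j$ are fixed
linear functions of $\K^*\in\clG$. Fix $x\in O$ and put $s=c\eta\tau$ with $c$
small. Use coordinates $z\mapsto x\exp(sz)$, $|z|<1$. By \eqref{eq:S} and
$S(x)\le8q(x)$, the function $p/p(x)$ is bounded above and below on this ball,
and its $z$-derivatives of each order are bounded. In particular $p(x)s^d\le C$.

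Subtract from $\phi$ its median for $\ud z$ on the ball, and put
\[
v(z)=p(x)s^{d-2}\phi(x\exp(sz)).
\]
As for elliptic equations with measure data \cite{BG}, test \eqref{eq:gain} with
a truncation of $\phi$. This gives
$\int_{|\phi|<\lambda}|\grad\phi|^2p\ud x\le C\lambda$ for all $\lambda>0$. In
terms of $v$,
\[
\int_{|v|<\lambda}|\nabla v|^2\ud z\le C\lambda.
\]
The Poincar\'e inequality on the unit ball, applied to the truncation of $v$,
shows that $\{|v|\ge\lambda\}$ has measure at most $C/\lambda$. Hence
$\int|v|^{1/2}\ud z\le C$.

The function $v$ solves a uniformly elliptic equation whose coefficients and
right-hand side are bounded in every $C^k$. For the right-hand side this uses
$p(x)s^d\le C$. The local maximum principle \cite[Thm.~9.20]{GT}, which holds
for every positive exponent, bounds $v$ on $|z|\le1/2$. Interior Schauder
estimates then bound its derivatives at $0$. (For $d=1$ both facts are
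elementary.) Since $p(x)\ge cQ$, for $|J|\le2$,
\[
|Y^Jk_j(x)|\le C\eta^{-2}\frac{s^{1-d}}{p(x)}
\le C\eta^{-d-1}\tau^\kappa=C\eta^5.
\]
This is (C3), and Lemma~\ref{lem:crit} proves (b). \eop

\subsection{Proof of Theorem \ref{thm:iff}}\label{ap:iff}

Sufficiency follows from Theorem~\ref{thm:main}(a) and Remark~\ref{rem:A}. For
$V_0=0$, (A1) says that $V_1,\dots,V_m$ generate $\clG$. It is therefore enough
to prove the last assertion for a constant $V_0$ that violates (A1), using a
prior of full support.

The $V_\alpha$, $\alpha\ne(0)$, then span a proper subalgebra that is normalized
by $V_0$. Let $H$ be the corresponding connected subgroup, which need not be
closed. The process $X_te^{-tV_0}$ is driven by the fields
$e^{tV_0}V_je^{-tV_0}$, so it stays in $X_0H$.

Take a purely atomic prior with dense atoms, not all in one left coset of $H$.
Let $A$ be a coset with $0<\pi_0^*(A)<1$, and choose a smooth $h$ with
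$\Cov_{\pi_0^*}(1_A,h)\ne0$.

Suppose that an It\^o process $\bX$, with $\bX_0$ independent of $Z$, has the
conditional laws $\pi_t^*$. Almost surely, for almost every $t$, the point
$\bX_te^{-tV_0}$ lies in a fixed countable union of cosets. In a chart of the
foliation by cosets, this union consists of countably many plaques. While the
process is in the chart, each transverse coordinate therefore lies in a
countable set for almost every $t$.

The quadratic variation of such a coordinate is absolutely continuous, so it
vanishes by the occupation times formula. The coordinate is then absolutely
continuous. Its derivative is zero almost everywhere on each level set, so it is
constant. Hence $\bX_te^{-tV_0}$ stays in $\bX_0H$.

Under the physical measure, it follows that
\[
\Prob(X_0\in A\,|\,\UZ)=\pi_t^*(Ae^{tV_0})
=\Prob(\bX_0\in A\,|\,\UZ)=\pi_0^*(A).
\]
So $1_A(X_0)$ is uncorrelated with $Z_t$ for every $t$. But their covariance is
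$t\Cov_{\pi_0^*}(1_A,h)+o(t)$, a contradiction. \eop

\begin{thebibliography}{99}

\bibitem{As} P.~Assouad. Plongements lipschitziens dans $\mathbb R^n$.
{\em Bull. Soc. Math. France}, 111, 1983.

\bibitem{BC} A.~Bain and D.~Crisan. {\em Fundamentals of Stochastic Filtering}.
Springer, 2009.

\bibitem{BG} L.~Boccardo and T.~Gallou\"et. Non-linear elliptic and parabolic
equations involving measure data. {\em J. Funct. Anal.}, 87, 1989.

\bibitem{Cl} J.~M.~C. Clark. The design of robust approximations to the
stochastic differential equations of nonlinear filtering. In {\em Communication
Systems and Random Process Theory}, 1978.

\bibitem{CLL} D.~Crisan, C.~Litterer, and T.~Lyons. Kusuoka--Stroock gradient
bounds for the solution of the filtering equation. {\em J. Funct. Anal.}, 268,
2015.

\bibitem{CX} D.~Crisan and J.~Xiong. Approximate McKean--Vlasov representations
for a class of SPDEs. {\em Stochastics}, 82, 2010.

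\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. {\em Elliptic Partial Differential
Equations of Second Order}. Springer, 2001.

\bibitem{IW} N.~Ikeda and S.~Watanabe. {\em Stochastic Differential Equations
and Diffusion Processes}. North-Holland, 1981.

\bibitem{KR} N.~V. Krylov and B.~L. Rozovskii. Characteristics of degenerating
second-order parabolic It\^o equations. {\em J. Soviet Math.}, 32, 1986.

\bibitem{Kun} H.~Kunita. {\em Stochastic Flows and Stochastic Differential
Equations}. Cambridge Univ. Press, 1990.

\bibitem{Ku} S.~Kusuoka. Malliavin calculus revisited. {\em J. Math. Sci. Univ.
Tokyo}, 10:261--277, 2003.

\bibitem{KS} S.~Kusuoka and D.~Stroock. Applications of the Malliavin calculus,
Part III. {\em J. Fac. Sci. Univ. Tokyo Sect. IA}, 34, 1987.

\bibitem{LSZ} D.~Lacker, M.~Shkolnikov, and J.~Zhang. Superposition and
mimicking theorems for conditional McKean--Vlasov equations. {\em J. Eur. Math.
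Soc.}, 25:3229--3288, 2023.

\bibitem{LMMR} R.~S. Laugesen, P.~G. Mehta, S.~P. Meyn, and M.~Raginsky.
Poisson's equation in nonlinear filtering. {\em SIAM J. Control Optim.}, 53,
2015.

\bibitem{Mo} J.~Moser. On the volume elements on a manifold. {\em Trans. Amer.
Math. Soc.}, 120, 1965.

\bibitem{NSW} A.~Nagel, E.~M. Stein, and S.~Wainger. Balls and metrics defined
by vector fields I: Basic properties. {\em Acta Math.}, 155, 1985.

\bibitem{PRS} S.~Pathiraja, S.~Reich, and W.~Stannat. McKean--Vlasov SDEs in
nonlinear filtering. {\em SIAM J. Control Optim.}, 59, 2021.

\bibitem{PS} S.~Pathiraja and W.~Stannat. Analysis of the feedback particle
filter with diffusion map based approximation of the gain. arXiv:2109.02761,
2021.

\bibitem{WSL} R.~Wang, P.~Sun, and X.~Luo. Error estimates of the gain
approximation by Hermite-Galerkin method in feedback particle filter.
arXiv:2604.02735, 2026.

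\bibitem{Wh} H.~Whitney. A function not constant on a connected set of critical
points. {\em Duke Math. J.}, 1, 1935.

\bibitem{YMM} T.~Yang, P.~G. Mehta, and S.~P. Meyn. Feedback particle filter.
{\em IEEE Trans. Automat. Control}, 58, 2013.

\bibitem{YL} J.~You and X.~Luo. The multivariate feedback particle filter for
state-dependent multiplicative noises and its application to attitude and pose
estimations. arXiv:2611.22518, 2026.

\bibitem{ZTM} C.~Zhang, A.~Taghvaei, and P.~G. Mehta. Feedback particle filter
on matrix Lie groups. arXiv:1510.01259, 2015.

\bibitem{ZTM2} C.~Zhang, A.~Taghvaei, and P.~G. Mehta. Feedback particle filter
on matrix Lie groups (extended version). arXiv:1701.02416, 2017.

\bibitem{Zh} W.~A. Zheng. Tightness results for laws of diffusion processes,
application to stochastic mechanics. {\em Ann. Inst. H. Poincar\'e Probab.
Statist.}, 21, 1985.

\end{thebibliography}
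\end{document}
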